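# Approximate Manifold Regularization: A Short and Elementary Generalization Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nyström-PCG [Li *et al.*, 2019] is a scalable solver for graph-based semi-supervised learning whose excess risk is $\mathcal O(1/\sqrt m)$ for $m$ labels. The existing proof of this guarantee rests on two long operator-theoretic analyses. In this paper, we give a self-contained proof made of one sampling lemma, used twice, and a direct comparison of risks. The lemma is derived from the inequalities of Hölder, Jensen and Markov. We keep the original regularization parameter, number of centers and number of iterations, and obtain explicit constants with a better dependence on the confidence level. The original statement leaves the size of the graph terms unspecified, so we also make that hypothesis explicit.

## 1 Introduction

Manifold regularization exploits unlabeled data by penalizing functions that vary along the edges of a similarity graph [Belkin *et al.*, 2006]. With the squared loss it becomes Laplacian regularized least squares (LapRLS), a linear system as large as the whole sample. Li *et al.* [2019] restrict LapRLS to the span of a few Nyström centers and solve it by preconditioned conjugate gradient (PCG). Their main theorem says that about $\sqrt m$ centers and $\log m$ iterations give excess risk $\mathcal O(1/\sqrt m)$.

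Their proof imports two results. (1) *A risk bound for the exact Nyström solution.* It comes from Rastogi and Sampath [2017] and uses integral operators, the effective dimension and perturbation bounds for operator monotone functions. (2) *A comparison of the PCG iterate with that solution.* It comes from the analysis of FALKON [Rudi *et al.*, 2017] and uses an operator Bernstein inequality and a conversion of solver error into prediction error.

In this paper, we prove the theorem without either result. The squared loss is a quadratic form in the pair (feature vector, label). One covariance estimate for this pair therefore compares the empirical and true risks of all functions at once, with an error that the ridge penalty absorbs. It follows that any function with a small training objective has small risk. PCG minimizes that objective over a Krylov space, so its iterate can be analyzed directly.

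## 2 Related Work

The preconditioner, and its analysis by comparison of regularized covariances, are due to Rudi *et al.* [2017]. Our bound on the projection error uses the mechanism of Lemma 6 of Rudi *et al.* [2015]. Comparing a Nyström estimator with the projection of the target through uniform convergence appears, for Lipschitz losses, in [Della Vecchia *et al.*, 2020]. Adding an optimization error to such a comparison follows Bottou and Bousquet [2008]. Mourtada and Rosasco [2022] give an elementary analysis of exact ridge regression, in expectation and for a well-specified model.

Lemma 1 is a version of the inequality of Rudelson [1999], and we claim no novelty for its statement. The closest proof is that of Oliveira [2010], which combines symmetrization with the trace method of Ahlswede and Winter [2002] and the Golden–Thompson inequality. Subtracting the identity inside the trace to remove the dimension is an idea of Hsu *et al.* [2011] and Minsker [2017]. We replace Golden–Thompson by an expansion into words, in the spirit of moment proofs of the noncommutative Khintchine inequality [Buchholz, 2001; Tropp, 2015]. For rank-one summands, the trace of each word is a product of scalars.

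## 3 Preliminaries

### 3.1 Problem Definition

Let $\rho$ be a distribution on $\mathbb R^d\times\mathbb R$ with marginal $\rho_X$. We observe $(\mathbf x_i,y_i)\sim\rho$ for $i\le m$ and $\mathbf x_i\sim\rho_X$ for $m<i\le n$, all independently. The risk and the empirical risk are

$$\mathcal E(f)=\int (f(\mathbf x)-y)^2\,d\rho,\qquad \widehat{\mathcal E}(f)=\frac1m\sum_{i=1}^m (f(\mathbf x_i)-y_i)^2 .$$

As usual, $K$ is a measurable kernel with a separable reproducing kernel Hilbert space $\mathcal H$. We write $K_{\mathbf x}=K(\mathbf x,\cdot)$, $\|f\|_\rho^2=\int f^2d\rho_X$ and $\|f\|_m^2=\frac1m\sum_{i\le m}f(\mathbf x_i)^2$.

### 3.2 Laplacian Regularized Least Squares (LapRLS)

Let $\mathbf L$ be the Laplacian of a graph on the $n$ inputs with symmetric weights $W_{ij}\ge0$, and let $\mathbf f=(f(\mathbf x_i))_{i\le n}$. After division by $m$, the LapRLS objective with parameters $\lambda_A=m\lambda>0$ and $\lambda_I\ge0$ is

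$$J(f)=\widehat{\mathcal E}(f)+\lambda\|f\|_{\mathcal H}^2+G(f),\qquad G(f)=\frac{\lambda_I}{m}\,\mathbf f^T\mathbf L\mathbf f. \tag{1}$$

## 4 Algorithm

We recall Nyström-PCG from [Li *et al.*, 2019].

### 4.1 Nyström subsampling

Choose a set $S\subseteq\{1,\dots,n\}$ of $s$ indices independently of the data. This covers uniform subsampling from the whole training set and from its labeled part. The centers $(\mathbf x_i)_{i\in S}$ are then i.i.d. with law $\rho_X$. Put $\|f\|_s^2=\frac1s\sum_{i\in S}f(\mathbf x_i)^2$.

Let $\mathcal H_s$ be the space of functions $f=\sum_{i\in S}\alpha_iK_{\mathbf x_i}$. The minimizer $f^\star$ of $J$ on $\mathcal H_s$ has coefficients satisfying $\mathbf H\boldsymbol\alpha^\star=\mathbf z$, where

$$\mathbf H=\mathbf K_{ms}^T\mathbf K_{ms}+\lambda_A\mathbf K_{ss}+\lambda_I\mathbf K_{ns}^T\mathbf L\mathbf K_{ns},\qquad \mathbf z=\mathbf K_{ms}^T\mathbf y .$$

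Here $\mathbf K_{ms}$, $\mathbf K_{ns}$ and $\mathbf K_{ss}$ are the kernel matrices of the labeled inputs, all inputs and the centers against the centers.

### 4.2 Preconditioning

The preconditioner is

$$\mathbf P=\lambda_A\mathbf K_{ss}+\frac{\lambda_In^2}{s^2}\mathbf K_{ss}\mathbf L_{ss}\mathbf K_{ss}+\begin{cases}\mathbf K_{ms}^T\mathbf K_{ms},& m\le\sqrt n,\\[2pt] \frac ms\mathbf K_{ss}^2,& m>\sqrt n.\end{cases}$$

The matrix $\mathbf L_{ss}$ can be read as the Laplacian of the subgraph induced on $S$ or as the principal submatrix of $\mathbf L$. We allow both readings. For $f\in\mathcal H_s$ with coefficients $\boldsymbol\alpha$,

$$\begin{aligned}\tfrac1m\boldsymbol\alpha^T\mathbf H\boldsymbol\alpha&=\|f\|_m^2+\lambda\|f\|_{\mathcal H}^2+G(f),\\ \tfrac1m\boldsymbol\alpha^T\mathbf P\boldsymbol\alpha&=\|f\|_\bullet^2+\lambda\|f\|_{\mathcal H}^2+\widetilde G(f).\end{aligned}\tag{2}$$

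Here $\bullet=m$ if $m\le\sqrt n$ and $\bullet=s$ otherwise, and $\widetilde G(f)=\frac{\lambda_In^2}{ms^2}\mathbf f_S^T\mathbf L_{ss}\mathbf f_S\ge0$ with $\mathbf f_S=(f(\mathbf x_i))_{i\in S}$.

Both matrices have null space $\{\boldsymbol\alpha:f=0\}$, and $\mathbf z$ is orthogonal to it. We work on its orthogonal complement, where $\mathbf H$ and $\mathbf P$ are positive definite. This amounts to using pseudoinverses when $\mathbf K_{ss}$ is singular.

We use only the defining property of PCG [Saad, 2003]. Started at zero, its $t$-th iterate minimizes $(\boldsymbol\alpha-\boldsymbol\alpha^\star)^T\mathbf H(\boldsymbol\alpha-\boldsymbol\alpha^\star)$ over

$$\operatorname{span}\{(\mathbf P^{-1}\mathbf H)^j\mathbf P^{-1}\mathbf z:0\le j<t\}=\{\pi(\mathbf P^{-1}\mathbf H)\boldsymbol\alpha^\star:\deg\pi\le t,\ \pi(0)=0\}, \tag{3}$$

where $\pi$ ranges over real polynomials. We denote the corresponding function by $\widehat f^s_{\lambda,t}$, or $f_t$ for short.

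## 5 Theoretical Result

**Assumption 1** (Basic assumptions). *For some $\kappa\ge1$ and $b>0$, we have $K(\mathbf x,\mathbf x)\le\kappa^2$ everywhere and $|y|\le b$ almost surely. The risk attains its minimum over $\mathcal H$ at some $f_{\mathcal H}$.*

**Assumption 2** (Size of the graph terms). *For all $f\in\mathcal H_s$,*

$$G(f)\le\tfrac14\lambda\|f\|_{\mathcal H}^2,\qquad \widetilde G(f)\le\tfrac14\big(\|f\|_\bullet^2+\lambda\|f\|_{\mathcal H}^2\big).$$

Assumption 2 spells out what the printed theorem leaves implicit. That statement does not mention $\lambda_I$, but its proof imposes $G(f)\le c_p\lambda^{3/2}\|f\|_{\mathcal H}^2$ for a constant $c_p$. For large $m$, this is stronger than our first inequality. The same proof takes its PCG estimate from FALKON, whose preconditioner corresponds to $\widetilde G=0$, and does not examine $\widetilde G$. Section 7 verifies both inequalities for standard normalizations and shows that the second cannot simply be omitted.

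**Theorem 1** (Theorem 1 of [Li *et al.*, 2019], with explicit constants). *Let $\eta\in(0,1]$ and $m\ge m_0=\lceil64\log^2(4/\eta)\rceil$. Suppose that Assumptions 1 and 2 hold and*

$$\lambda=\frac{8\kappa^2}{\sqrt m}\log\frac4\eta,\qquad s\ge5(67+20\sqrt m)\log\frac{48\kappa^2n}{\eta},\qquad t\ge\frac12\log m+2\log(2b+3\kappa)+5 .$$

*Then, with probability at least $1-\eta$,*

$$\mathcal E(\widehat f^s_{\lambda,t})-\mathcal E(f_{\mathcal H})\le\frac{c_0\log^2(24/\eta)}{\sqrt m},\qquad c_0=16\kappa^2\|f_{\mathcal H}\|_{\mathcal H}^2+129b^2 .$$

Section 9 proves a stronger bound, Theorem 2. It has $\log(4/\eta)$ in place of $\log^2(24/\eta)$, holds for all $t$ simultaneously, and requires a number of centers that does not depend on $n$.

## 6 Compared Proofs

Table 1 compares our argument with the existing one, including the results that the latter quotes.

| Task | Existing proof | This paper |
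|---|---|---|
| Concentration | Vector and operator Bernstein inequalities, quoted | Lemma 1, proved in full |
| Exact Nyström solution | Resolvent decomposition with fourteen auxiliary terms | It minimizes $J$ on $\mathcal H_s$ |
| Graph penalty | Perturbation of resolvents | Absorbed by the ridge penalty |
| PCG rate | Chebyshev bound | The polynomial $(1-\frac56x)^t$ |
| From solver error to risk | A separate comparison theorem | No separate step |

Table 1: Ingredients of the two proofs.

## 7 Influence of the Graph Terms

This section is not needed for the proof of Theorem 1. It checks Assumption 2 in three settings. In each, the condition on $\lambda$ only enlarges $m_0$.

(1) *The setting of the original proof.* Suppose that $G$ and $\widetilde G$ are both at most $c_p\lambda^{3/2}\|\cdot\|_{\mathcal H}^2$, which includes $\widetilde G=0$. Then Assumption 2 holds once $4c_p\sqrt\lambda\le1$.

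(2) *The usual normalization.* Let $W_{ij}\le1$ and $\lambda_I/m=\lambda^{3/2}/n^2$. This is the weight $\lambda^{3/2}$ of Li *et al.* with the factor $n^{-2}$ of Belkin *et al.* [2006]. Since $\sum_{i<j\le k}(a_i-a_j)^2\le k\sum_{i\le k} a_i^2$, both graph terms are at most $\kappa^2\lambda^{3/2}\|f\|_{\mathcal H}^2$ for the induced Laplacian, whatever the graph. For the principal submatrix, the bound on $\widetilde G$ at most doubles if the weighted degrees are at most $s$. In both cases Assumption 2 holds once $8\kappa^2\sqrt\lambda\le1$.

(3) *Normalization by total edge weight.* Let $\frac{\lambda_I}m\sum_{i<j}W_{ij}\le c\lambda^{3/2}$, let $S$ be uniform and independent of the graph, and use the induced Laplacian. Then $G(f)\le4\kappa^2c\lambda^{3/2}\|f\|_{\mathcal H}^2$. Each edge lies in $S$ with probability at most $s^2/n^2$, so $\widetilde G\le Z\|\cdot\|_{\mathcal H}^2$ for some $Z\ge0$ with $\mathbb EZ\le4\kappa^2c\lambda^{3/2}$. Once $64\kappa^2c\sqrt\lambda\le\eta$, Markov's inequality shows that Assumption 2 fails with probability at most $\eta/4$. Theorem 2 leaves this much probability unused, so the conclusion of Theorem 1 still holds.

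A bound on $G$ alone is not enough, at least for the principal submatrix.

**Proposition 1.** *If $\mathbf L_{ss}$ is the principal submatrix and the condition on $\widetilde G$ is deleted, Theorem 1 is false for every choice of $m_0$ and $c_0$, even when $G=0$.*

## 8 Conclusion

At the rate $1/\sqrt m$, Nyström-PCG can be analyzed entirely through its training objective. One sampling lemma shows that the objective controls the risk, that the centers approximate the target, and that the preconditioner is accurate. The argument does not address faster rates under additional regularity, which are not part of Theorem 1.

## 9 Proof

We first prove the sampling lemma, then an excess risk bound for every iterate, and finally Theorem 1.

**Lemma 1** (Sampling). *Let $\mu,\varepsilon\in(0,1]$. Let $v,v_1,\dots,v_k$ be i.i.d. vectors in a real separable Hilbert space, with $\|v\|\le1$ and $\mathbb E\langle u,v\rangle^2\le\mu\|u\|^2$ for all $u$. With probability at least $1-\frac2\mu e^{-k\mu\varepsilon^2/9}$,*

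$$\Big|\frac1k\sum_{i=1}^k\langle u,v_i\rangle^2-\mathbb E\langle u,v\rangle^2\Big|\le\varepsilon\mu\|u\|^2\qquad\text{for all }u .$$

*Proof.* Put $\theta=\varepsilon/2$, $V=v\otimes v$ and $V_i=v_i\otimes v_i$. Let $\sigma,\sigma_1,\dots,\sigma_k$ be independent uniform signs. We claim that every self-adjoint operator $A$ of finite rank satisfies

$$\mathbb E_\sigma\operatorname{Tr}\big(\cosh(A+\theta\sigma V)-I\big)\le\operatorname{Tr}(\cosh A-I)+(\cosh\theta-1)\langle v,(\cosh A)v\rangle. \tag{4}$$

Expand $(A+\theta\sigma V)^{2p}$ into words in $A$ and $V$. Words with an odd number of letters $V$ average to zero. A word with $2j\ge2$ letters $V$ and $q=2p-2j$ letters $A$ has trace

$$\prod_{i=1}^{2j}\langle v,A^{a_i}v\rangle\le\langle v,A^qv\rangle,\qquad\text{where } a_1+\dots+a_{2j}=q .$$

For $q=0$ this inequality is immediate. For even $q>0$ it follows from $|\langle v,A^av\rangle|\le\langle v,A^qv\rangle^{a/q}$, which is Hölder's inequality in an eigenbasis of $A$ with weights of total mass $\|v\|^2\le1$. There are $\binom{2p}{2j}$ such words. After division by $(2p)!$ they contribute at most $\frac{\theta^{2j}}{(2j)!}\frac{\langle v,A^qv\rangle}{q!}$. Summing over $j\ge1$ and even $q\ge0$, and adding the words without $V$, gives (4).

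Let $\Phi(A)=1+\mu\operatorname{Tr}(\cosh A-I)$. Then $\Phi(0)=1$ and $\Phi(A)\ge\mu\cosh\|A\|\ge\frac\mu2e^{\|A\|}$. Diagonalizing $\cosh A-I\succeq0$ and using the two hypotheses on $v$ gives $\mathbb E\langle v,(\cosh A)v\rangle\le\Phi(A)$. Since $\cosh\theta-1\le\frac59\theta^2$ for $0\le\theta\le1$, inequality (4) yields

$$\mathbb E\,\Phi(A+\theta\sigma V)\le e^{5\mu\theta^2/9}\,\Phi(A).$$

Adding the independent summands one at a time, we obtain

$$\mathbb E\,e^{\theta\|\sum_i\sigma_iV_i\|}\le\tfrac2\mu\,e^{5k\mu\theta^2/9}.$$

Finally, let $D=\|\sum_i(V_i-\mathbb EV)\|$ and let $V_i'$ be independent copies of the $V_i$. Jensen's inequality, the symmetry of $V_i-V_i'$ and convexity give

$$\mathbb E\,e^{\theta D/2}\le\mathbb E\,e^{\frac\theta2\|\sum_i\sigma_i(V_i-V_i')\|}\le\mathbb E\,e^{\theta\|\sum_i\sigma_iV_i\|}.$$

By Markov's inequality, $\Pr(D>k\varepsilon\mu)\le\frac2\mu e^{5k\mu\theta^2/9-k\mu\theta^2}=\frac2\mu e^{-k\mu\varepsilon^2/9}$. ∎

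**Theorem 2** (Excess risk bound for every iterate). *Suppose that Assumption 1 holds. Let $\eta\in(0,1]$, $\ell=\log(4/\eta)$, $m\ge64\ell^2$, $\lambda=8\kappa^2\ell/\sqrt m$ and $s\ge100\sqrt m\log(m/\eta)$. There is an event of probability at least $1-3\eta/4$ on which Assumption 2 implies, for all $t\ge0$,*

$$\mathcal E(f_t)-\mathcal E(f_{\mathcal H})\le\big(16\kappa^2\|f_{\mathcal H}\|_{\mathcal H}^2+128b^2\big)\frac{\ell}{\sqrt m}+b^2e^{-t}.$$

*Proof.* Note that $\lambda\le\kappa^2$. Put $\delta=8\lambda b^2/\kappa^2$ and $N(f)=\|f\|_\rho^2+\lambda\|f\|_{\mathcal H}^2$.

*Step 1: the labeled sample.* Apply Lemma 1 in $\mathcal H\oplus\mathbb R$ with

$$v=\tfrac15\big(\sqrt{24}\,K_{\mathbf x}/\kappa,\ y/b\big),\qquad k=m,\qquad\mu=1,\qquad\varepsilon=\frac{8\lambda}{25\kappa^2}.$$

Since $\ell\ge\log4>(75/64)^2$, we have $m\varepsilon^2/9=(64\ell/75)^2\ge\ell$. The failure probability is therefore at most $\eta/2$. Taking $u=(5\kappa f/\sqrt{24},\,0)$ and $u=(5\kappa f/\sqrt{24},\,-5b)$ gives, for all $f\in\mathcal H$,

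$$\big|\|f\|_m^2-\|f\|_\rho^2\big|\le\tfrac\lambda3\|f\|_{\mathcal H}^2,\qquad\big|\widehat{\mathcal E}(f)-\mathcal E(f)\big|\le\tfrac\lambda3\|f\|_{\mathcal H}^2+\delta. \tag{5}$$

*Step 2: the centers.* Let $\mu=\lambda/\kappa^2$, and give $\mathcal H$ the equivalent Hilbert norm $\sqrt{N(f)/\mu}$. Let $v$ represent evaluation at $\mathbf x$ in this inner product. The hypotheses of Lemma 1 hold because $f(\mathbf x)^2\le\kappa^2\|f\|_{\mathcal H}^2\le N(f)/\mu$ and $\|f\|_\rho^2\le N(f)$. With $k=s$ and $\varepsilon=1/9$ we get, for all $f\in\mathcal H$,

$$\big|\|f\|_s^2-\|f\|_\rho^2\big|\le\tfrac19N(f). \tag{6}$$

Since $s\mu\ge729\log(m/\eta)$, the failure probability is at most $2\eta/(\mu m)\le\eta/4$. By a union bound, (5) and (6) hold together with probability at least $1-3\eta/4$. The rest of the proof is deterministic.

*Step 3: PCG nearly minimizes $J$.* By (5) and (6),

$$\tfrac23N(f)\le\|f\|_m^2+\lambda\|f\|_{\mathcal H}^2\le\tfrac43N(f),\qquad\tfrac89N(f)\le\|f\|_s^2+\lambda\|f\|_{\mathcal H}^2\le\tfrac{10}9N(f).$$

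Without their graph terms, the two forms in (2) thus have ratio in $[\frac35,\frac32]$, for either value of $\bullet$. By Assumption 2, each graph term multiplies its form by a factor in $[1,\frac54]$. Hence the eigenvalues of $\mathbf P^{-1}\mathbf H$ lie in $[\frac{12}{25},\frac{15}8]$.

The matrix $\mathbf R=\mathbf I-\frac56\mathbf P^{-1}\mathbf H$ therefore has eigenvalues in $[-\frac35,\frac35]$, and it is self-adjoint in the inner product defined by $\mathbf H$. For $f\in\mathcal H_s$ with coefficients $\boldsymbol\alpha$,

$$J(f)-J(f^\star)=\tfrac1m(\boldsymbol\alpha-\boldsymbol\alpha^\star)^T\mathbf H(\boldsymbol\alpha-\boldsymbol\alpha^\star).$$

The vector $\boldsymbol\alpha^\star-\mathbf R^t\boldsymbol\alpha^\star$ belongs to the space (3), and PCG does at least as well as this vector. Since $J(0)\le b^2$, $J\ge0$ and $\frac9{25}<e^{-1}$,

$$J(f_t)-J(f^\star)\le\big(\tfrac9{25}\big)^t\big(J(0)-J(f^\star)\big)\le b^2e^{-t}. \tag{7}$$

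*Step 4: comparison with the projected target.* Write $f_{\mathcal H}=g+h$, with $g\in\mathcal H_s$ and $h\perp\mathcal H_s$ in the original inner product of $\mathcal H$. Then $h$ vanishes at every center, so (6) gives $\|h\|_\rho^2\le\frac\lambda8\|h\|_{\mathcal H}^2$. Because $f_{\mathcal H}$ minimizes the quadratic functional $\mathcal E$ on $\mathcal H$, we also have $\mathcal E(g)=\mathcal E(f_{\mathcal H})+\|h\|_\rho^2$. Therefore

$$\begin{aligned}
\mathcal E(f_t)&\le J(f_t)+\delta&&\text{by (5) and }G\ge0\\
&\le J(g)+\delta+b^2e^{-t}&&\text{by (7) and }J(f^\star)\le J(g)\\
&\le\mathcal E(g)+\big(\tfrac13+1+\tfrac14\big)\lambda\|g\|_{\mathcal H}^2+2\delta+b^2e^{-t}&&\text{by (5) and Assumption 2}\\
&\le\mathcal E(f_{\mathcal H})+2\lambda\|f_{\mathcal H}\|_{\mathcal H}^2+2\delta+b^2e^{-t}&&\text{as }\|g\|_{\mathcal H}^2+\|h\|_{\mathcal H}^2=\|f_{\mathcal H}\|_{\mathcal H}^2 .
\end{aligned}$$

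Substituting the values of $\lambda$ and $\delta$ gives the claim. ∎

*Proof of Theorem 1.* Since $n\ge m$ and $\kappa\ge1$, the hypotheses imply those of Theorem 2, as well as $e^{-t}\le1/\sqrt m$. The bound follows from $1\le\ell\le\log^2(24/\eta)$. ∎

Beyond Assumption 2, we used only that $G$ and $\widetilde G$ are nonnegative quadratic forms. The proof therefore also covers the multi-penalty scheme $G(f)=\sum_j\lambda_j\|B_jf\|_{\mathcal H}^2$ considered by Li *et al.* [2019].

It remains to give the counterexample of Section 7, which is independent of the argument above.

*Proof of Proposition 1.* On $\mathbb R$, let $K(x,x')=1$ if $x=x'\in\{1,2,\dots\}$ and $K(x,x')=0$ otherwise. Let $\rho_X(\{j\})=p_j=\frac1{j(j+1)}$ and $y=1/x$. Assumption 1 holds with $\kappa=b=1$ and $f_{\mathcal H}(j)=1/j$. Take $\eta=\frac12$, any $\lambda_I>0$, and the smallest $s$ and $t$ allowed in Theorem 1. Join two sample points with weight $\Lambda^j$ if both equal $j$, and use no other edges. Then $G=0$.

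Fix $m$, so that $s=\mathcal O(\log n)$. The probability that the value of some center does not occur outside $S$ is at most $s\sum_jp_j(1-p_j)^{n-s}=\mathcal O(s/\sqrt n)$. Choose $n$ so that this is at most $\frac14$. Fix a sample outside this event and let $\Lambda\to\infty$.

Use the values $f(j)$ at the distinct centers as coordinates on $\mathcal H_s$. Both forms in (2) are diagonal. The first does not depend on $\Lambda$, and the $j$-th coefficient of the second has order $\Lambda^j$. Thus $\mathbf P^{-1}\mathbf H$ acts diagonally with entries $d_j\asymp\Lambda^{-j}$. By (3), $f_t(j)=\pi(d_j)f^\star(j)$ with $\deg\pi\le t$ and $\pi(0)=0$. Here $f^\star$ does not depend on $\Lambda$.

Let $T$ consist of the $t$ smallest indices with $f^\star(j)\ne0$, or of all such indices if there are fewer. Since $\lambda\|f_t\|_{\mathcal H}^2\le J(f_t)\le J(0)\le1$, the values $\pi(d_i)$ with $i\in T$ stay bounded. For any other $j$ with $f^\star(j)\neq0$, Lagrange interpolation gives

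$$\pi(d_j)=\sum_{i\in T}\pi(d_i)\,\frac{d_j}{d_i}\prod_{k\in T\setminus\{i\}}\frac{d_j-d_k}{d_i-d_k}\longrightarrow0,$$

because $d_j/d_i\to0$ and the remaining factors stay bounded. Hence $f_t(j)\to0$ for every $j\notin T$, and in particular for some $j\le t+1$. The lower limit of the excess risk is then at least $p_j/j^2>(t+2)^{-4}$.

By Fatou's lemma, some deterministic $\Lambda$ makes the excess risk exceed $(t+2)^{-4}$ with probability greater than $\frac12$. As $t=\mathcal O(\log m)$, this contradicts an $\mathcal O(1/\sqrt m)$ bound for large $m$. ∎
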